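\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{example}{Example}[section]

\def\W{\mathbf{W}}
\def\A{\mathbf{A}}
\def\LL{\mathbf{L}}
\def\PP{\mathbf{P}}
\def\I{\mathbf{I}}
\def\x{\mathbf{x}}
\def\alg{\mathcal{K}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\tr{\operatorname{trace}}
\def\cost{\operatorname{cost}}
\def\mix{\operatorname{mix}}
\def\Err{\mbox{\sc Error}}
\def\Opt{\mbox{\sc Opt}}

\title{The Hardness of Optimal Batch Query Answering\\ Under Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A long-standing aim in differential privacy is an efficient algorithm that answers any batch of linear queries with the least possible error. We show that no such algorithm exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even if it may run in time polynomial in the domain size $n$. For every fixed $\epsilon>0$, the least total error of an $\epsilon$-differentially private mechanism is NP-hard to approximate within some factor $\rho(\epsilon)>1$, and this factor is unbounded as $\epsilon$ grows. The result covers data-dependent mechanisms and $(\epsilon,\delta)$-differential privacy with $\delta\le 1/n$. We also show that strategy design for the original, Laplace-based \emph{matrix mechanism} is NP-hard to approximate within any factor below $\pi/2$, and that it has no approximation scheme even for counting queries, unless $\mathrm{P}=\mathrm{NP}$.
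\end{abstract}

\section{Introduction}

A differentially private mechanism \cite{dmns} hides the contribution of each individual by perturbing its answers. How little perturbation is enough? For one counting query the best mechanism is known exactly \cite{grs}. For a workload of linear queries, efficient mechanisms come within polylogarithmic factors of the least error \cite{ht,bdkt,ntz,enu}. This paper asks whether an efficient mechanism can reach the least error itself.

The question was first made concrete for the \emph{matrix mechanism} \cite{lhrmm}, which adds Laplace noise to a set of strategy queries and estimates the workload from the noisy answers. Choosing the best strategy is a non-convex problem. Li and Miklau \cite{lm} call it intractable and turn to Gaussian noise, for which the problem is a semi-definite program. They identify a structural difference between the two settings. Redundant strategy queries are harmless under Gaussian noise, and they are wasteful under Laplace noise. Later systems optimize Laplace strategies by local search \cite{lrm,hdmm}.

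To our knowledge, this intractability has never been proved. Nor would it settle the larger question. The set of \emph{all} private mechanisms is convex, so the difficulty might belong to the matrix mechanism alone. The known cryptographic barriers \cite{dnrrv,ullman} do not help, because they need a domain or a query set that is too large to write down.

We prove that both problems are hard for explicit workload matrices. To see where the hardness comes from, consider a workload made of many small blocks of queries, in which each individual affects a few blocks. Suppose each block can be answered in several ways, which charge different amounts of privacy to the individuals who affect it. The charges to an individual add up over blocks. A good design therefore varies its choices so that nobody is charged heavily everywhere, and finding such a design is a hypergraph coloring problem.

This reasoning assumes that blocks are answered separately, which a mechanism need not do. It can correlate the noise across blocks, and it can adapt to the data. Most of our work goes into showing that these freedoms do not help when no good coloring exists.

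We describe the workloads in Sec.~\ref{sec:workloads}. In Sec.~\ref{sec:strategy} we show that any single workload on which Laplace strategies cannot be averaged without loss yields NP-hardness of approximation, by the same factor. This gives hardness within every factor below $\pi/2$, and within a smaller constant for counting queries. The difference that Li and Miklau observed is thus a source of computational hardness.

In Sec.~\ref{sec:mechanism} we turn to arbitrary mechanisms. We show that the errors made in a single run, collected over many copies of a block, must themselves form a nearly private noise distribution. It follows that the least possible error is NP-hard to approximate, for every $\epsilon>0$, and that no efficient mechanism attains it unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The hardness factor is very close to $1$ for small $\epsilon$, and it grows as $\sqrt{\epsilon/\ln\epsilon}$ for large $\epsilon$.

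\section{Background}

This section fixes the model, states the two design problems, and quotes the two results on which we rely.

\subsection{Data model and linear queries}

A database is a vector $\x\in\mathbb{N}^n$ of cell counts. Two databases are \emph{neighbors} if they differ by one in a single cell. A \emph{workload} is a rational $m\times n$ matrix $\W$, given entry by entry, and its answer is $\W\x$. It consists of \emph{counting queries} if its entries are $0$ or $1$.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $\A$, the $L_1$ sensitivity $\|\A\|_1$ is the largest $L_1$ norm of a column.

\subsection{Privacy definitions and mechanisms}

\begin{definition}[Differential Privacy]
A mechanism $\alg$ is $(\epsilon,\delta)$-differentially private if
$\Pr[\alg(\x)\in S]\le e^\epsilon\Pr[\alg(\x')\in S]+\delta$
for all neighbors $\x,\x'$ and all measurable $S$. When $\delta=0$ it is $\epsilon$-differentially private.
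\end{definition}

\begin{definition}[Total Error]
The total error of $\alg$ on $\W$ is $\sup_{\x}\E\|\alg(\x)-\W\x\|^2$. Its infimum over all $(\epsilon,\delta)$-differentially private mechanisms is $\Opt_{\epsilon,\delta}(\W)$.
\end{definition}

A \emph{strategy} is a matrix $\A$ with $n$ linearly independent columns and any number of rows. The $\epsilon$-matrix mechanism \cite{lhrmm} adds independent Laplace noise of scale $\|\A\|_1/\epsilon$ to $\A\x$ and multiplies the result by $\W\A^+$, where $\A^+=(\A^T\A)^{-1}\A^T$. Its total error is
\[
\Err_\A(\W)=\frac{2}{\epsilon^2}\,\|\A\|_1^2\,\tr\big(\W^T\W(\A^T\A)^{-1}\big).
\]
We remove the dependence on $\epsilon$ by setting $\cost(\W)=\frac{\epsilon^2}{2}\inf_\A\Err_\A(\W)$.

\subsection{The design problems}

\begin{problem}[Strategy Design \cite{lhrmm}]\label{prob:strategy}
Given $\W$, find a strategy $\A$ that minimizes $\Err_\A(\W)$.
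\end{problem}

\begin{problem}[Mechanism Design]\label{prob:mechanism}
Given $\W$ and $\x$, answer $\W\x$ under $(\epsilon,\delta)$-differential privacy with total error $\Opt_{\epsilon,\delta}(\W)$.
\end{problem}

A mechanism is \emph{efficient} if it runs in time polynomial in the size of $\W$ and the number of records. A quantity is \emph{NP-hard to approximate within $\rho$} if, given a rational threshold $\tau$, it is NP-hard to distinguish values at most $\tau$ from values above $\rho\tau$.

\subsection{Two known results}

A $Qk$-uniform hypergraph is \emph{balanced} if its vertices can be colored with $k$ colors so that every edge has at least $Q-1$ vertices of each color. Every edge then has at most $Q+k-1$ vertices of each color. A hypergraph on $N$ vertices is \emph{$\eta$-saturated} if every set of at least $\eta N$ vertices contains an edge.

\begin{theorem}[Guruswami and Lee \cite{gl}]\label{thm:gl}
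For all integers $Q,k\ge2$ and all $\eta>0$, it is NP-hard to distinguish balanced $Qk$-uniform hypergraphs from $\eta$-saturated ones.
\end{theorem}

\begin{theorem}[Ball and Prodromou \cite{bp}]\label{thm:bp}
For every linear subspace $X\subseteq\R^p$ there is a random vector $z\in X\cap[-1,1]^p$ such that $\E\,zz^T\succeq\Pi_X$, where $\Pi_X$ is the orthogonal projection onto $X$.
\end{theorem}

\section{Workloads from Hypergraphs}\label{sec:workloads}

All of our reductions use one construction. A \emph{gadget} is a fixed, finite, nonempty set $V\subset\mathbb{Q}^d$. We also regard it as the workload having these vectors as columns.

\begin{definition}[Hypergraph Workload]
Let $H$ be a $K$-uniform hypergraph on $\{1,\dots,N\}$, let $V$ be a gadget, and let $T\ge1$. The workload $\W(H,V,T)$ has $NT$ \emph{blocks} of $d$ queries each. The blocks $(u,1),\dots,(u,T)$ are the \emph{copies} of vertex $u$. There is one column for each edge $e$, each $v\in V$, and each choice of copies $c\in\{1,\dots,T\}^e$. This column equals $v$ in the blocks $(u,c_u)$ with $u\in e$, and is zero elsewhere.
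\end{definition}

If $H$ has $|H|$ edges, the domain size is $|H||V|T^K$. The uniformity $K$ will always be a constant, so the workload can be written down in time polynomial in the size of $H$ and in $T$. Its nonzero entries are entries of $V$, and each record affects at most $dK$ queries.

The copies are what defeats correlated noise. A record can fall in any combination of copies, and a mechanism cannot tailor its correlations to all of these combinations at once.

\section{Hardness of Strategy Design}\label{sec:strategy}

In this section we show that Problem~\ref{prob:strategy} is hard to approximate.

\begin{theorem}[Strategy Design]\label{thm:strategy}
For every $\rho<\pi/2$, it is NP-hard to approximate $\cost(\W)$ within $\rho$. For some absolute constant $\rho_0>1$, it is NP-hard to approximate $\cost(\W)$ within $\rho_0$ on workloads of counting queries.
\end{theorem}

The error of a given rational strategy can be computed exactly in polynomial time. Finding a strategy within these factors of the optimum is therefore NP-hard as well, whatever the value of $\epsilon$.

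\subsection{Analysis of strategies}

It is convenient to describe a strategy by the directions in which it adds noise. A \emph{dictionary} is a real matrix $\LL$. Its columns are \emph{atoms}, and its \emph{energy} is $\|\LL\|_F^2$. For a vector $w$, let
\[
\|w\|_\LL=\min\{\|a\|_1:\LL a=w\},
\]
which is infinite if $w$ is outside the span of the atoms.

\begin{proposition}[Dictionary Form]\label{prop:dict}
If $\W$ has columns $w_1,\dots,w_n$, then
$\cost(\W)=\inf_\LL\|\LL\|_F^2\max_j\|w_j\|_\LL^2$,
where $\LL$ ranges over dictionaries whose span contains these columns.
\end{proposition}

The number $\|w_j\|_\LL$ measures the privacy charged to a record in cell $j$, and a strategy pays for the largest charge. Different dictionaries may favor different cells, which suggests averaging the charges.

\begin{definition}[Mixed Cost]
The mixed cost of a gadget $V$ is
\[
\mix(V)=\inf_{k,\;\LL_1,\dots,\LL_k}\ \Big(\max_i\|\LL_i\|_F^2\Big)\cdot\max_{v\in V}\Big(\frac1k\sum_{i=1}^k\|v\|_{\LL_i}\Big)^2 .
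\]
\end{definition}

Under Gaussian noise, averaging is free. Stacking $k$ strategies with weights $1/\sqrt k$ averages their squared column norms, and the trace term of the result is at most the average of theirs. Under Laplace noise the weights must be $1/k$, and the trace term can grow by a factor of $k$. So $\mix(V)$ can be smaller than $\cost(V)$. Any such gap can be converted into hardness.

\begin{theorem}[From Gaps to Hardness]\label{thm:transfer}
Let $V$ be a gadget, and let $\rho\ge1$ satisfy $\rho\cdot\mix(V)<\cost(V)$. Then $\cost(\W)$ is NP-hard to approximate within $\rho$ on workloads of the form $\W(H,V,T)$.
\end{theorem}

If $H$ is balanced, we use $\LL_i$ on the blocks of color $i$, and every record is charged about the average. If $H$ is saturated, a cheap dictionary must charge the same $v\in V$ heavily at every vertex of some edge. We then choose copies of these vertices that share no atom to a significant degree, so that the charges add. App.~\ref{app:strategy} gives the proof.

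\subsection{Two gadgets}

Our first gadget approximates a Euclidean ball.

\begin{example}
Let $V$ be a fine net of the unit circle. An orthonormal basis of the plane has energy $2$ and charges $\sqrt2$ to the diagonal directions, for a cost of $4$. No dictionary does better in the limit. A randomly rotated basis charges only $4/\pi$ to each direction on average, so the mixed cost is at most $32/\pi^2\approx3.24$.
\end{example}

The gap widens in higher dimensions.

\begin{lemma}[Ball Gadget]\label{lem:ball}
For every $\rho<\pi/2$ there is a gadget $V$ with $\rho\cdot\mix(V)<\cost(V)$.
\end{lemma}

Our second gadget consists of counting queries over three cells. It is variable agnostic in the sense of \cite{lm}.

\begin{lemma}[Counting Gadget]\label{lem:count}
Let $V_b$ be the workload on three cells that contains the three cell counts and $b$ copies of their total. For all sufficiently large $b$, we have $\mix(V_b)<\cost(V_b)$.
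\end{lemma}

Thm.~\ref{thm:strategy} follows by applying Thm.~\ref{thm:transfer} to these two gadgets.

\section{Hardness of Mechanism Design}\label{sec:mechanism}

We now drop every restriction on the form of the mechanism.

\begin{theorem}[Mechanism Design]\label{thm:mechanism}
For every fixed $\epsilon>0$ there is $\rho=\rho(\epsilon)>1$ such that the following hold for workloads with entries in $\{0,1,2\}$.
\begin{enumerate}
\item[(a)] Given $\W$ and $\tau$, it is NP-hard to distinguish $\Opt_{\epsilon,0}(\W)\le\tau$ from $\Opt_{\epsilon,1/n}(\W)>\rho\tau$.
\item[(b)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient $(\epsilon,1/n)$-differentially private mechanism has total error at most $\rho\cdot\Opt_{\epsilon,0}(\W)$ on every such $\W$.
\end{enumerate}
For all sufficiently large $\epsilon$, both statements hold for counting queries with $\rho=c\sqrt{\epsilon/\ln\epsilon}$, where $c>0$ is an absolute constant.
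\end{theorem}

The optimum is non-increasing in $\delta$. Problem~\ref{prob:mechanism} is therefore hard throughout the range $0\le\delta\le1/n$, which includes the setting $\delta=2/n^2$ considered in \cite{lm}.

\subsection{Analysis of noise distributions}

For one block, the role of a dictionary is now played by a noise distribution.

\begin{definition}[Hiding]
A distribution $\nu$ on $\R^d$ \emph{hides $v$ at cost $t$} if $\nu(S)\le e^t\nu(S+v)$ and $\nu(S)\le e^t\nu(S-v)$ for every Borel set $S$. It hides a gadget at cost $t$ if it hides each of the gadget's vectors at that cost. Its \emph{second moment} is $\int\|z\|^2\,d\nu(z)$.
\end{definition}

Suppose we add independent noise to all blocks, using a distribution $\nu_u$ on the copies of vertex $u$. Likelihood ratios multiply over blocks. The mechanism is thus $\epsilon$-differentially private if, for every edge $e$ and every gadget vector $v$, the costs at which the distributions $\nu_u$ with $u\in e$ hide $v$ sum to at most $\epsilon$.

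One can always give each vertex an equal share $\epsilon/K$. The next theorem shows that on a saturated hypergraph no mechanism does noticeably better. We state it for several hypergraphs on the same vertices.

\begin{theorem}[Equal Share Bound]\label{thm:share}
Fix $\epsilon>0$, gadgets $V_1,\dots,V_r\subset\mathbb{Q}^d$ and positive integers $K_1,\dots,K_r$. Let $\beta^*$ be the infimum of the second moments of distributions that hide each $V_i$ at cost $\epsilon/K_i$. For all $0<\beta<\beta^*$ and $\zeta>0$ there are constants $\eta,C>0$ with the following property.

For each $i$, let $H_i$ be an $\eta$-saturated $K_i$-uniform hypergraph on $\{1,\dots,N\}$, and let $T\ge C\sum_i|H_i|$. Let $\W$ consist of the columns of all the workloads $\W(H_i,V_i,T)$, and let $n$ be their number. If $\alg$ is $(\epsilon,1/n)$-differentially private and $\x$ is uniform on $\{1,\dots,n\}^n$, then
\[
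\Pr\big[\,\|\alg(\x)-\W\x\|^2<\beta NT\,\big]\le\zeta .
\]
\end{theorem}

The proof, in App.~\ref{app:mechanism}, examines the empirical distribution of the $T$ errors made on the copies of a vertex. If these errors are small, that distribution fails one of finitely many tests for hiding at the equal share. Privacy makes it unlikely that all vertices of an edge fail the same test. By saturation, few vertices can then have small errors.

\subsection{Two gadgets}

It remains to find gadgets for which unequal shares are better than equal ones. Let $G_a$ be the two-sided geometric variable, with $\Pr[G_a=j]\propto e^{-a|j|}$ for $j\in\mathbb{Z}$. Its variance is $\sigma_a^2=2e^{-a}/(1-e^{-a})^2$. Also let
\[
\phi(t)=\frac{e^t}{(1+e^t)^2}=\frac{1-\tanh^2(t/2)}4 .
\]

The first gadget is a single query whose magnitude is well protected and whose parity is less so. Information about the parity reduces the error slightly.

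\begin{lemma}[Parity Gadget]\label{lem:parity}
Let $a>0$ and $t\ge0$.
\begin{enumerate}
\item[(i)] Some distribution on $\R$ with second moment $4\sigma_a^2+\phi(t)$ hides $2$ at cost $a$ and hides $1$ at cost $t+a$.
\item[(ii)] Every distribution that hides $2$ at cost $a$ and hides $1$ at cost $t$ has second moment at least $4\sigma_a^2+\phi(t)$.
\end{enumerate}
\end{lemma}

The saving $\phi(0)-\phi(t)$ is quadratic for small $t$. It therefore pays to concentrate the privacy budget on a few vertices of each edge, however small the budget is.

The second gadget is an error-correcting code. Its error drops sharply once the cost is large enough to reveal a whole codeword.

\begin{lemma}[Code Gadget]\label{lem:code}
Let $k\ge2$ and $t\ge4k\ln k$. There are a dimension $d$ and a gadget $V\subset\{0,1\}^d$ such that:
\begin{enumerate}
\item[(i)] hiding $V$ at cost $t$ requires second moment at least $3d/64$;
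\item[(ii)] $V$ can be hidden at cost $t/2$ with second moment at most $968d$;
\item[(iii)] $V$ can be hidden at cost $t+t/(4k)$ with second moment at most $40d/k$.
\end{enumerate}
\end{lemma}

Here one vertex in each edge gives up half of its share, and all the others become much more accurate. App.~\ref{app:mechanism} derives Thm.~\ref{thm:mechanism} from these two lemmas.

\section{Related Work}

Li et al.~\cite{lhrmm} posed strategy design and expressed it as a semi-definite program with rank constraints. Li and Miklau \cite{lm} proved the singular value bound, gave a heuristic for Gaussian strategies, and explained which of their structural results fail for Laplace noise. The Gaussian problem can be solved to any precision in polynomial time \cite{yuan,enu}, and structured cases can be solved on very large domains \cite{lnt,he}. Work on the Laplace problem has produced heuristics \cite{lrm,hdmm} and bounds for particular workloads, such as prefix sums \cite{ak}.

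The closest hardness result for strategies that we know is due to Ding et al.~\cite{ding}. They show that it is NP-hard to choose which cuboids of a data cube to perturb. That problem restricts both the strategy and the way answers are derived, while Thm.~\ref{thm:strategy} allows all real strategies. Computing sensitivity is NP-hard for succinctly described queries \cite{xt}, though it is trivial for an explicit matrix. The cryptographic lower bounds \cite{dnrrv,ullman} also concern succinct inputs. In the local model, recent work shows that optimal channels for hypothesis testing are NP-hard to approximate \cite{ldp}, by a reduction from matrix norms.

For general mechanisms, the approximation results of \cite{ht,bdkt,ntz,enu} compare efficient algorithms with geometric lower bounds. Exact optima are known for a single query \cite{grs,gv}. The distribution in Lemma~\ref{lem:parity} is a variant of these geometric and staircase distributions, and Lemma~\ref{lem:code}(i) is the packing argument of \cite{ht}. Averaging over a random database, to remove dependence on the data, follows Bhaskara et al.~\cite{bdkt}.

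Two ideas come from the study of approximation algorithms. The use of coloring to force an unbalanced load appears in the hardness of vector scheduling \cite{ck,sandeep}. Converting a fixed gap instance into a hardness result is a familiar pattern for constraint satisfaction \cite{kmtv}.

\section{Conclusion}

We have shown that the least error for a batch of linear queries is NP-hard to approximate, both within the $\epsilon$-matrix mechanism and among all differentially private mechanisms. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every efficient mechanism gives up some accuracy, even on sparse workloads over an explicit domain.

Our results do not determine how much. For strategy design we know neither a hardness factor above $\pi/2$ nor a constant-factor algorithm. For general mechanisms our factor is only $1+\Theta(\epsilon^4)$ as $\epsilon\to0$, and its growth for large $\epsilon$ is an asymptotic statement with poor constants. In particular, Thm.~\ref{thm:mechanism} does not exclude a constant-factor approximation for $\epsilon\le1$.

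\appendix

\section{Proofs for Strategy Design}\label{app:strategy}

This appendix proves the statements of Sec.~\ref{sec:strategy}. We use the inequality $\langle y,w\rangle\le\|w\|_\LL\max_l|\langle y,l\rangle|$, where $l$ ranges over the atoms of $\LL$. By linear programming duality, if $\|w\|_\LL$ is finite then some $y$ with $\max_l|\langle y,l\rangle|\le1$ has $\langle y,w\rangle=\|w\|_\LL$.

\subsection{The reduction}

\begin{proof}[Proof of Prop.~\ref{prop:dict}]
Given a strategy $\A$, put $\LL=\W\A^+$. Then $\LL\A=\W$, so $\|w_j\|_\LL\le\|\A\|_1$ for all $j$. Also $\|\LL\|_F^2=\tr(\W^T\W(\A^T\A)^{-1})$.

Conversely, given $\LL$, choose $\A_0$ with $\LL\A_0=\W$ and $\|\A_0\|_1=\max_j\|w_j\|_\LL$. Append the rows of $\theta\I$, with $\theta>0$, to obtain a strategy $\A$ of sensitivity $\|\A_0\|_1+\theta$. We have $\W\A^+=[\LL\ \ \mathbf0]\A\A^+$, and $\A\A^+$ is an orthogonal projection. Hence $\|\W\A^+\|_F\le\|\LL\|_F$. Now let $\theta\to0$.
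\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:transfer}]
Choose $k\ge2$ and dictionaries $\LL_1,\dots,\LL_k$, of energy at most $E$, such that $\frac1k\sum_i\|v\|_{\LL_i}\le g$ for all $v\in V$ and $\rho Eg^2<\cost(V)$. Choose an integer $Q\ge2$, a rational $\beta_0\ge(1+k/Q)^2Eg^2$, and numbers $\beta,\beta_1,\beta_2$ with
\[
\rho\beta_0<\beta<\beta_1<\beta_2<\cost(V).
\]
Let $K=Qk$, and let $\mu\ge1$ bound the norms of the vectors in $V$. Define
\begin{gather*}
\lambda=\sqrt{\frac{\cost(V)}{\beta_2}}>1,\qquad
\theta=\sqrt{\frac{\beta_2-\beta_1}{d}},\qquad
M=\frac{\sqrt d}{\theta},\qquad
\alpha=\frac{\lambda-1}{3KM\mu},\\
\gamma=\frac{1-\beta/\beta_1}2,\qquad
\Lambda=\frac{\beta}{\gamma\alpha^2},\qquad
\eta=\frac{\gamma}{2|V|},
\end{gather*}
and take an integer $T>K\beta_1\Lambda/(\eta\alpha^4)$. All of these are constants. Given a $K$-uniform hypergraph $H$, let $\W=\W(H,V,T)$. By Thm.~\ref{thm:gl}, it suffices to prove that $\cost(\W)\le\beta_0NTK^2$ if $H$ is balanced, and that $\cost(\W)\ge\beta NTK^2$ if $H$ is $\eta$-saturated.

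\emph{The balanced case.} Place the dictionary $\LL_i$ in every block whose vertex has color $i$. The total energy is at most $NTE$. An edge has at most $Q+k$ vertices of each color, so a column $w$ built from $v$ satisfies
\[
\|w\|_\LL\le(Q+k)\sum_i\|v\|_{\LL_i}\le K(1+k/Q)g.
\]
Prop.~\ref{prop:dict} gives the bound.

\emph{The saturated case.} Suppose that $\cost(\W)<\beta NTK^2$. After scaling, there is a dictionary $\LL$ of energy at most $\beta NT$ with $\|w\|_\LL\le K$ for every column $w$. We write $l_b\in\R^d$ for the part of a vector $l$ in block $b$.

We first remove the long atoms. At most $\beta NT/\Lambda=\gamma\alpha^2NT$ atoms have squared norm above $\Lambda$. Let $\PP$ be the orthogonal projection onto their span, and put $\LL'=(\I-\PP)\LL$. Every atom of $\LL'$ has squared norm at most $\Lambda$, and its energy is at most $\beta NT$. Moreover $\|(\I-\PP)w\|_{\LL'}\le K$ for every column $w$.

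Let $\PP_{bb}$ be the diagonal block of $\PP$ at $b$. Call $b$ \emph{good} if
\[
\sum_{l\in\LL'}\|l_b\|^2\le\beta_1\qquad\text{and}\qquad\tr\PP_{bb}\le\alpha^2 .
\]
By Markov's inequality, at least a $1-\beta/\beta_1-\gamma=\gamma$ fraction of the blocks are good.

Fix a good block $b$. Consider the dictionary in $\R^d$ formed by the vectors $l_b$, for $l\in\LL'$, and the columns of $\theta\I$. Its energy is at most $\beta_1+d\theta^2=\beta_2$. By Prop.~\ref{prop:dict}, it charges at least $\lambda$ to some $v_b\in V$. Duality then gives $y_b\in\R^d$ with
\begin{equation}\label{eq:dual}
\langle y_b,v_b\rangle\ge\lambda,\qquad
|\langle y_b,l_b\rangle|\le1\ \text{ for all } l\in\LL',\qquad
\|y_b\|\le M .
\end{equation}
The last bound holds because every coordinate of $y_b$ is at most $1/\theta$ in absolute value.

Let $v$ be the most frequent value of $v_b$, and \emph{mark} the good blocks with $v_b=v$. At least $2\eta NT$ blocks are marked. So at least $\eta N$ vertices have at least $\eta T$ marked copies each. By saturation, some edge $e$ consists of such vertices.

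Say that two blocks \emph{conflict} if some atom of $\LL'$ has norm above $\alpha$ in both. At most $\beta_1/\alpha^2$ atoms have norm above $\alpha$ in a given good block, and each atom has norm above $\alpha$ in at most $\Lambda/\alpha^2$ blocks. A good block therefore conflicts with at most $\beta_1\Lambda/\alpha^4<\eta T/K$ blocks. We can thus greedily choose one marked copy of each vertex of $e$, with no conflicts among the chosen blocks.

Let $w$ be the column of $\W$ that equals $v$ in the chosen blocks. Let $y$ equal $y_b$ in each chosen block $b$, and zero elsewhere. An atom $l$ of $\LL'$ has norm above $\alpha$ in at most one chosen block, so \eqref{eq:dual} gives $|\langle y,l\rangle|\le1+KM\alpha$. Each chosen block has $v^T\PP_{bb}v\le\alpha^2\mu^2$, so $\|\PP w\|\le K\alpha\mu$. Also $\|y\|\le KM$. Hence
\[
K\lambda\le\langle y,w\rangle=\langle y,(\I-\PP)w\rangle+\langle y,\PP w\rangle
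\le K(1+KM\alpha)+K^2M\alpha\mu\le K\Big(1+\tfrac23(\lambda-1)\Big).
\]
This contradicts $\lambda>1$.
\end{proof}

\subsection{The gadgets}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Fix $0<\xi<1$. Let $V$ be a finite set of rational vectors in the unit ball of $\R^d$ whose convex hull contains the ball of radius $1-\xi$.

Let $\LL$ be a dictionary with $\max_{v\in V}\|v\|_\LL=1$. Then $\mathbf S=\LL\LL^T$ is invertible. Apply Thm.~\ref{thm:bp} to the row space of $\LL$, whose projection is $\LL^T\mathbf S^{-1}\LL$, and put $y=\mathbf S^{-1}\LL z$. Then $\LL^Ty=z$ and $\E\,yy^T\succeq\mathbf S^{-1}$. Since $z$ lies in the cube, $\langle y,v\rangle\le1$ for all $v\in V$, and so $\|y\|\le1/(1-\xi)$. It follows that $\tr\mathbf S^{-1}\le(1-\xi)^{-2}$. By Cauchy--Schwarz, $\tr\mathbf S\cdot\tr\mathbf S^{-1}\ge d^2$. Therefore
\[
\cost(V)\ge(1-\xi)^2d^2 .
\]

Now let $\LL_1,\LL_2,\dots$ be independent, uniformly random $d\times d$ orthogonal matrices. Each has energy $d$. For $v\in V$, the mean of $\|v\|_{\LL_i}=\|\LL_i^Tv\|_1$ is at most $d\,\E|\omega_1|$, where $\omega$ is uniform on the unit sphere. Since $V$ is finite, the law of large numbers gives $\mix(V)\le d^3(\E|\omega_1|)^2$. As $d\to\infty$ we have $d(\E|\omega_1|)^2\to2/\pi$. Taking $d$ large and $\xi$ small proves the lemma.
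\end{proof}

The counting gadget needs a fact from plane geometry.

\begin{lemma}\label{lem:area}
If a dictionary in $\R^2$ charges at most $s$ to each vertex of a triangle of area $\Delta>0$, then its energy is at least $2\Delta/s^2$.
\end{lemma}

\begin{proof}
Let $P$ be the convex hull of the atoms and their negatives. List its vertices in cyclic order as $q_1,\dots,q_{2r}$, so that $q_{r+i}=-q_i$. Its area is $\sum_{i=1}^r|\det(q_i,q_{i+1})|\le\sum_{i=1}^r\|q_i\|^2$, which is at most the energy.

Let $p_1,p_2,p_3$ be the vertices of the triangle. The polygon $sP$ contains the six points $\pm p_i$. It also contains the six triangles formed by the origin and two angularly consecutive points among these. Its area is therefore at least $|\det(p_1,p_2)|+|\det(p_2,p_3)|+|\det(p_3,p_1)|\ge2\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Both costs are homogeneous of degree two, so we may scale $V_b$ by $\xi=(b+1/3)^{-1/2}$. Its columns $v_1,v_2,v_3$ then form an equilateral triangle of side $\sqrt2\,\xi$ and area $\sqrt3\,\xi^2/2$. The centroid $u$ is a unit vector normal to the triangle. All asymptotics below are for $\xi\to0$.

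\emph{The mixed cost.} Consider the vectors
\[
a_1=\frac{v_1+v_2}2,\qquad a_2=\frac{v_1-v_2}2,\qquad a_3=v_3-a_1 .
\]
Their squared norms are $1+\xi^2/6$, $\xi^2/2$ and $3\xi^2/2$. The columns are $a_1+a_2$, $a_1-a_2$ and $a_1+a_3$. So $a_i$ is used by a fraction $f_i$ of the columns, where $f=(1,\frac23,\frac13)$.

Take as atoms the vectors $(f_i/\|a_i\|^2)^{1/3}a_i$, and form three dictionaries by permuting $v_1,v_2,v_3$ cyclically. Each has energy $\Sigma=\sum_i(f_i\|a_i\|)^{2/3}$, and the average charge to each column is at most $\Sigma$. Hence
\[
\mix(V_b)\le\Sigma^3=1+3\big((2/9)^{1/3}+(1/6)^{1/3}+o(1)\big)\xi^{2/3},
\]
where $(2/9)^{1/3}+(1/6)^{1/3}<1.16$.

\emph{The cost.} Let $\LL$ charge at most $1$ to each column, and let $E$ be its energy. We show that $E\ge1+3(3^{1/6}-o(1))\xi^{2/3}$. This suffices because $3^{1/6}>1.2$.

We may assume that $E\le1+4\xi^{2/3}$. After projecting, we may also assume that all atoms lie in the three-dimensional span of the columns. Since $\langle u,v_j\rangle=1$, some atom $l$ has $h=|\langle u,l\rangle|\ge1$. Every other atom then has norm at most $2\xi^{1/3}$.

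Represent $v_j$ with coefficients of total absolute value at most $1$. Let $s_j$ be the part of this total on atoms other than $l$. Taking the inner product with $u$ gives $1\le(1-s_j)h+2\xi^{1/3}s_j$, so
\[
s_j\le s:=\frac{h-1}{1-2\xi^{1/3}} .
\]
Project onto the plane orthogonal to $l$. This multiplies the area of the triangle by $h/\|l\|=1-o(1)$. The projected atoms charge at most $s$ to each projected vertex. In particular $h>1$, and Lemma~\ref{lem:area} gives
\[
E\ge h^2+(1-o(1))\frac{\sqrt3\,\xi^2}{(h-1)^2}
\ge1+2(h-1)+(1-o(1))\frac{\sqrt3\,\xi^2}{(h-1)^2}.
\]
By the inequality of arithmetic and geometric means, the right side is at least $1+3(1-o(1))(\sqrt3\,\xi^2)^{1/3}$.
\end{proof}

\section{Proofs for Mechanism Design}\label{app:mechanism}

This appendix proves the statements of Sec.~\ref{sec:mechanism}.

\subsection{The equal share bound}

\begin{proof}[Proof of Thm.~\ref{thm:share}]
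\emph{Finitely many tests.} Fix $\beta_1$ with $\beta<\beta_1<\beta^*$. A \emph{test} is a triple $(i,v,h)$, where $v\in V_i\cup(-V_i)$ and $h:\R^d\to[0,1]$ is continuous. A distribution $\nu$ \emph{fails} the test with margin $\gamma$ if
\begin{equation}\label{eq:test}
\int h(z)\,d\nu(z)>e^{\epsilon/K_i}\int h(z+v)\,d\nu(z)+\gamma .
\end{equation}
A distribution with second moment at most $\beta_1$ violates one of the hiding inequalities that define $\beta^*$. Approximating the indicator of the offending set by a continuous function, we see that it fails some test with a positive margin.

The distributions with second moment at most $\beta_1$ form a weakly compact set, by Prokhorov's theorem and lower semicontinuity of the second moment. Condition \eqref{eq:test} defines a weakly open set. So there are a finite list of $J$ tests and a margin $\gamma\in(0,1]$ such that each of these distributions fails a listed test with margin $\gamma$. We fix this list and margin, and set $\eta=(1-\beta/\beta_1)/J$.

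\emph{Shifting the error.} Let $Z=\alg(\x)-\W\x$. Let $w$ be a column of $\W$ or its negative, and let $\x'$ be obtained from $\x$ by adding or removing the corresponding record, so that $\W\x'=\W\x+w$. Privacy extends from events to measurable functions $g$ with values in $[0,1]$, by integrating over level sets. Applying it for each fixed $\x$ gives
\[
\E\,g(Z)\le e^\epsilon\,\E\,g\big(\alg(\x')-\W\x'+w\big)+1/n .
\]
The distributions of $\x$ and $\x'$ are at total variation distance $1/n$. Hence
\begin{equation}\label{eq:shift}
\E\,g(Z)\le e^\epsilon\,\E\,g(Z+w)+(1+e^\epsilon)/n .
\end{equation}

\emph{One test and one edge.} Fix a listed test $(i,v,h)$ and an edge $e$ of $H_i$. For a vector $z$ with blocks $z_{u,c}$, define
\[
F(z)=\prod_{u\in e}\frac1T\sum_{c=1}^Th(z_{u,c}),\qquad
F'(z)=\prod_{u\in e}\frac1T\sum_{c=1}^Th(z_{u,c}+v),\qquad
D=\max(F-e^\epsilon F',0).
\]
All three functions take values in $[0,1]$. For $c\in\{1,\dots,T\}^e$, let $w_c$ equal $v$ in the blocks $(u,c_u)$ and zero elsewhere. This is a column of $\W$ or its negative. Adding $w_c$ to $z$ changes each factor of $F$ and $F'$ by at most $1/T$. It therefore changes $D$ by at most $\kappa=(1+e^\epsilon)K_i/T$.

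Apply \eqref{eq:shift} with $w=w_c$ and $g(z)=D(z)\prod_{u\in e}h(z_{u,c_u})$, and average over $c$. This gives
\[
\E\big[D(Z)F(Z)\big]\le e^\epsilon\,\E\big[(D(Z)+\kappa)F'(Z)\big]+(1+e^\epsilon)/n .
\]
We have $D\cdot(F-e^\epsilon F')=D^2$ and $n\ge T$. So, with $K=\max_iK_i$ and $C_0=(1+e^\epsilon)(e^\epsilon K+1)$,
\begin{equation}\label{eq:moment}
\E\,D(Z)^2\le C_0/T .
\end{equation}

Let $\hat\nu_u$ be the empirical distribution of $Z_{u,1},\dots,Z_{u,T}$. Suppose that $\hat\nu_u$ fails the test for every $u\in e$. Multiplying the inequalities \eqref{eq:test} gives $F(Z)\ge e^\epsilon F'(Z)+\gamma^{K_i}$, so $D(Z)\ge\gamma^K$. By \eqref{eq:moment}, this has probability at most $C_0/(\gamma^{2K}T)$.

\emph{All tests and edges.} Take $C=JC_0/(\gamma^{2K}\zeta)$. By a union bound, with probability at least $1-\zeta$ no listed test $(i,v,h)$ is failed at all vertices of an edge of $H_i$. In that event, saturation implies that each listed test is failed at fewer than $\eta N$ vertices. So at least $(1-J\eta)N=(\beta/\beta_1)N$ vertices fail no listed test. At each of them, $\hat\nu_u$ has second moment above $\beta_1$. Therefore $\|Z\|^2\ge\beta NT$.
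\end{proof}

\subsection{The gadgets}

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
Let $p=1/(1+e^t)$, so that $\phi(t)=p(1-p)$.

(i) Take $2G_a+B-p$, where $B$ is an independent Bernoulli variable with mean $p$. Its second moment is $4\sigma_a^2+\phi(t)$. A shift by $2$ changes $G_a$ by one. A shift by $1$ flips $B$ and changes $G_a$ by at most one. Probabilities therefore change by factors of at most $e^a$ and $e^{t+a}$ respectively.

(ii) Let $Z$ have distribution $\nu$, and let $U\in[0,1]$ be the distance from $Z$ to $2\mathbb{Z}$. We show that $\E Z^2\ge4\sigma_a^2+\E U^2$ and that $\E U^2\ge\phi(t)$.

Let $q=e^{-a}$, and define measures on $[-1,1)$ by $\nu_j(S)=\nu(S+2j)$. Since $\nu$ hides $2$ at cost $a$, the measures $\alpha_i=\nu_i-q\nu_{i-1}$ are nonnegative. For $j\ge1$,
\[
\nu_j=q^j\nu_0+\sum_{i=1}^jq^{j-i}\alpha_i ,
\]
and a symmetric formula holds for $j\le-1$. Thus $\nu$ is a mixture of the distributions of $y+2G_a$ and $y\pm2(i+G^+)$. Here $y\in[-1,1)$ and $i\ge1$ are fixed in each component, and $\Pr[G^+=j]=(1-q)q^j$ for $j\ge0$. In every component, $U=|y|$.

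A component of the first kind has second moment $4\sigma_a^2+y^2$. A component of the second kind has second moment at least
\[
\E(1+2G^+)^2=1+4\,\E[G^+(G^++1)]=1+\frac{8q}{(1-q)^2}=1+4\sigma_a^2\ge4\sigma_a^2+y^2 .
\]
This proves the first inequality.

Shifting $Z$ by $1$ replaces $U$ by $1-U$. So the distributions $\pi$ of $U$ and $\pi'$ of $1-U$ are within a factor $e^t$ of each other. The density $f$ of $\pi$ with respect to $\pi+\pi'$ therefore lies in $[p,1-p]$. We have $\E U^2=\int s^2\,d\pi=\int(1-s)^2\,d\pi'$, and hence
\[
\E U^2=\frac12\int\big(f s^2+(1-f)(1-s)^2\big)\,d(\pi+\pi')
\ge\frac12\int f(1-f)\,d(\pi+\pi')\ge p(1-p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $s=\lceil4e^t\rceil\le5e^t$ and $d=\lceil8\ln s\rceil$. Since $t\ge5$, we have $d\le11t$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most an $e^{-d/8}\le1/s$ fraction of $\{0,1\}^d$. We can thus greedily choose a set $V$ of $s$ words at pairwise Hamming distance at least $d/4$.

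(i) Let $S$ be the open Euclidean ball of radius $\sqrt d/4$ about the origin. The sets $S+v$, for $v\in V$, are disjoint. If $\nu$ hides $V$ at cost $t$, then $s\,\nu(S)\le e^t\sum_v\nu(S+v)\le e^t$. So $\nu(S)\le1/4$, and the second moment is at least $\frac34\cdot\frac d{16}$.

(ii) Use independent Laplace noise of scale $2d/t$ in each coordinate. This hides $V$ at cost $t/2$, and its second moment is $8d^3/t^2\le968d$.

(iii) Let $a=t+t/(4k)$. Use $\sum_{v\in V}G^{(v)}v$, where the $G^{(v)}$ are independent copies of $G_a$. A shift by $v$ is obtained by changing $G^{(v)}$ by one, so $V$ is hidden at cost $a$. The second moment is at most
\[
sd\,\sigma_a^2\le5e^t\cdot d\cdot8e^{-a}=40d\,e^{-t/(4k)}\le40d/k.\qedhere
\]
\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Thm.~\ref{thm:mechanism}]
We give two constructions of a workload $\W$ from a hypergraph $H$. For each we find a constant $\beta_0$ such that $\Opt_{\epsilon,0}(\W)\le\beta_0NT$ whenever $H$ is balanced, and we bound the constant $\beta^*$ of Thm.~\ref{thm:share}. We then prove (a) and (b) for every $1<\rho<\beta^*/\beta_0$.

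\emph{Arbitrary $\epsilon$.} Let $k=Q=\max(6,\lceil\epsilon\rceil)$, $K=k^2$, $R=2kK$ and $a=\epsilon/R$. Use $H_1=H$ with $V_1=\{1\}$. Let $H_2$ be the complete $R$-uniform hypergraph on the same vertices, with $V_2=\{2\}$. The entries of $\W$ lie in $\{0,1,2\}$. By Lemma~\ref{lem:parity}(ii),
\[
\beta^*\ge4\sigma_a^2+\frac14-\frac14\tanh^2\frac{\epsilon}{2k^2}.
\]

Suppose $H$ is balanced. Add independent noise from Lemma~\ref{lem:parity}(i), with $t=\epsilon/(2k)$ on the largest color class and $t=0$ elsewhere. The costs on an edge of $H_1$ sum to at most $(2k-1)\epsilon/(2k)+Ka=\epsilon$. The costs on an edge of $H_2$ sum to $Ra=\epsilon$. The mechanism is thus $\epsilon$-differentially private, and we may take
\[
\beta_0=4\sigma_a^2+\frac14-\frac1{4k}\tanh^2\frac{\epsilon}{4k}.
\]
For $0\le y\le1/4$ we have $0.9y\le\tanh y\le y$. Therefore
\[
\frac1k\tanh^2\frac\epsilon{4k}\ge\frac{\epsilon^2}{20k^3}>\frac{\epsilon^2}{4k^4}\ge\tanh^2\frac{\epsilon}{2k^2},
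\]
and so $\beta_0<\beta^*$.

\emph{Large $\epsilon$.} Let $k\ge2$ be the largest integer with $8k^2\ln k\le\epsilon$. Let $Q=2$, $K=2k$ and $t=\epsilon/K\ge4k\ln k$. Use the single hypergraph $H$ with the gadget of Lemma~\ref{lem:code}. Then $\W$ consists of counting queries, and $\beta^*\ge3d/64$.

If $H$ is balanced, its smallest color class has at most $N/k$ vertices and meets every edge. Use the noise of part (ii) of the lemma on this class, and the noise of part (iii) elsewhere. The costs on an edge sum to at most $t/2+(2k-1)(t+t/(4k))\le2kt=\epsilon$. We may take $\beta_0=1008d/k$, and so $\beta^*/\beta_0=\Omega(k)=\Omega(\sqrt{\epsilon/\ln\epsilon})$.

\emph{Statement (a).} Let $\rho<\beta^*/\beta_0$. After increasing $\beta_0$ slightly, we may assume it is rational. Choose a rational $\beta$ with $\rho\beta_0<\beta<\beta^*$, and set $\zeta=(1-\rho\beta_0/\beta)/2$. Take $\eta$ and $C$ from Thm.~\ref{thm:share}.

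Let $H$ be an instance of Thm.~\ref{thm:gl} with parameters $Q,k,\eta$. Replacing $H$ by a disjoint union of copies of itself preserves both balance and saturation. In the first construction we may therefore assume $\eta N\ge R$, which makes $H_2$ $\eta$-saturated. Let $T=\lceil C\sum_i|H_i|\rceil$. The workload $\W$ can be built in polynomial time.

Set $\tau=\beta_0NT$. If $H$ is balanced, then $\Opt_{\epsilon,0}(\W)\le\tau$. If $H$ is $\eta$-saturated, then Thm.~\ref{thm:share} gives $\Opt_{\epsilon,1/n}(\W)\ge(1-\zeta)\beta NT>\rho\tau$.

\emph{Statement (b).} Suppose an efficient mechanism $\alg$ has the stated privacy and error. Draw $\x$ uniformly from $\{1,\dots,n\}^n$, so that it has at most $n^2$ records. Run $\alg$, and accept if $\|\alg(\x)-\W\x\|^2<\beta NT$.

If $H$ is balanced, the expected squared error is at most $\rho\beta_0NT$. By Markov's inequality we then accept with probability at least $1-\rho\beta_0/\beta=2\zeta$. If $H$ is $\eta$-saturated, we accept with probability at most $\zeta$, by Thm.~\ref{thm:share}. A constant number of repetitions distinguishes the two cases, so $\mathrm{NP}\subseteq\mathrm{BPP}$.
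\end{proof}

\end{document}
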